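# Homogeneity pursuit at the optimal signal order for high-dimensional censored data from one round of summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

When survival studies can release only summary statistics, an integrative analysis must decide from those summaries which covariate effects are null, homogeneous or heterogeneous. Ye et al. (2024) studied this problem under a sparse Cox model. Quadratic summaries of their kind carry an approximation error that need not decrease as sources are added. We construct different summaries, sent once, from which an exactly unbiased estimating function can be evaluated. Consider $K$ sources of comparable size $m$, total size $n$, and $p\to\infty$ covariates, at most $s$ of them active. Assume bounded sub-Gaussian covariates, bounded linear predictors, nondegenerate risk sets, and $s^2\min(s,K)\log^7(pn)=o(m)$. The effect structure is then recovered with probability tending to one if nonzero average effects exceed a constant multiple of $\sqrt{\log p/n}$ and nonzero deviation vectors have squared norm exceeding a constant multiple of $(\sqrt{K\log p}+\log p)/m$. Neither order can be improved, even with all raw data. If $s^3\log^7(pn)=o(m)$, the estimator is also asymptotically normal with the oracle variance. The number of sources may grow exponentially in a power of $m$.

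**Keywords** Cox model · Homogeneity pursuit · Integrative analysis · Minimax selection · Summary statistics

**Mathematics Subject Classification** 62N01 · 62N02 · 62C20

## 1 Introduction

A single survival study with many covariates seldom has the power to detect weak effects. Combining studies helps, provided that effects shared by all sources are distinguished from those that vary (Cheng et al. 2015). Individual records often cannot leave the institution that holds them, and the analysis must then use summary statistics (Wolfson et al. 2010). Throughout, $K$ is the number of sources, $m$ the smallest source size, $n$ the total size, $p$ the dimension and $s$ a bound on the number of active covariates.

For the Cox model, Ye et al. (2024) combine gradients and Hessians evaluated at local Lasso estimates, and penalize the average effects and the deviations from them. Their Theorem 2.1 states estimation and selection consistency when all signals are of larger order than $\sqrt{q_0\log p/n}$, where $q_0$ counts the nonzero averages and deviation vectors. The dependence on $K$ is not tracked. Their Theorem 2.2 gives asymptotic normality when the fourth power of the number of nonzero parameters is $o(n/\log p)$. With one heterogeneous covariate, this already forces $K=o(m^{1/3})$.

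Related methods also restrict $K$. Aggregating debiased Lasso estimators leaves a bias term of order $s\log p/m$, so the pooled rate is guaranteed only for $K$ up to about $m/(s^2\log p)$ (Lee et al. 2017; Battey et al. 2018; Maity et al. 2019). For uncensored heterogeneous data, the bounds of Cai et al. (2022) are governed by the effective sample sizes $m/(s\log p)$ and $n/\{s(K+\log p)\}$. Neither exceeds order $m$, and their selection result uses an irrepresentable condition. Bayle et al. (2023) allow many sources in a homogeneous sparse Cox model by using about $\log K$ rounds of communication. Their one-step version needs $s^2K\log(pK)\lesssim m$. Gu and Chen (2022) reach $K=o(m^2)$ in one round, in fixed dimension and with the homogeneous coefficients known in advance.

In this article, we give a one-round procedure whose sample size requirement is $s^2\min(s,K)\log^7(pn)=o(m)$. We assume comparable source sizes and the boundedness and nondegeneracy conditions in the Appendix. The results advance the above work in three respects.

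First, the factor $\sqrt{q_0}$ and the diverging multiplier disappear from the signal condition, and the resulting thresholds are minimax optimal in order, including their dependence on $K$. Second, for bounded $s$ and $\log p=O(m^a)$ with $a<1/7$, as many as $\exp(m^a)$ sources are allowed. Third, normality with the oracle variance holds when $s^3\log^7(pn)=o(m)$, although the number of source-specific parameters grows with $K$. No irrepresentable condition or sparse inverse Hessian is needed. These results concern a new estimator, not the penalized estimator of Ye et al. (2024).

## 2 Methods

### 2.1 Integrative analysis

There are $K\ge2$ independent sources. Source $k$ holds $n_k$ independent copies of $(T,\Delta,Z)$, where $T=\widetilde T\wedge C$ and $\Delta=I(\widetilde T\le C)$. The censoring time satisfies $C\le\tau$ and is independent of $\widetilde T$ given $Z\in\mathbb R^p$. The hazard of $\widetilde T$ is
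$$\lambda_0^{(k)}(t)\exp\{\beta_0^{(k)\mathrm T}Z\}.$$
Baseline hazards, covariate laws and censoring laws may all differ between sources.

For covariate $j$, write $\beta_j=(\beta_j^{(1)},\dots,\beta_j^{(K)})^{\mathrm T}=\mu_j\mathbf 1+\alpha_j$ with $\mathbf 1^{\mathrm T}\alpha_j=0$. The targets are
$$S_\mu=\{j:\mu_{0j}\ne0\},\qquad S_\alpha=\{j:\alpha_{0j}\ne0\}.$$
Let $S=S_\mu\cup S_\alpha$ and $s\ge\max(|S|,1)$. The vector $v_A$ equals $v$ on $A$ and zero elsewhere. Put
$$\ell=\log(pn),\qquad \nu=\ell/\sqrt m,\qquad R=\lceil3\ell\rceil .$$
These quantities, an integer $L$ and constants $\kappa_1,\dots,\kappa_4$ are agreed in advance.

We describe the work at one source and drop $k$. The source forms $2R+2$ folds of size $N=\lfloor n_k/(2R+2)\rfloor$: a *pilot fold*, an *information fold*, and two *halves* of $R$ folds each. The pilot fold gives the event fraction $\hat\phi$ and the Lasso estimate $b$. The latter minimizes $N^{-1}$ times the negative log partial likelihood, plus $\kappa_1\nu\|\beta\|_1$.

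In any other fold, let $D_i(t)=I(T_i\le t,\Delta_i=1)$, $Y_i(t)=I(T_i\ge t)$ and
$$\pi_i(\beta,t)=\frac{Y_i(t)e^{\beta^{\mathrm T}Z_i}}{\sum_{i'}Y_{i'}(t)e^{\beta^{\mathrm T}Z_{i'}}},\qquad \bar Z(\beta,t)=\sum_i\pi_i(\beta,t)Z_i,$$
with $0/0=0$. Write $\pi_i=\pi_i(b,t)$, and let $\mathbf e_j$ be the $j$th unit vector. For each $j$ and $t$, choose weights $u_{ij}(t)$ on the risk set to minimize $\sum_i\pi_iu_{ij}^2$ subject to
$$\sum_i\pi_iu_{ij}=0,\quad \Big\|\sum_i\pi_iu_{ij}Z_i-\mathbf e_j\Big\|_\infty\le\kappa_2\nu,\quad \sum_i\pi_iu_{ij}^2\le\kappa_2,\quad \max_i|u_{ij}|\le\kappa_2\sqrt\ell. \tag{1}$$
Set them to zero if (1) is infeasible. They need to be computed only at event times.

Stack $(u_{ij})_{j\le p}$ and $Z_i-\bar Z(b,t)$ into $h_i(t)\in\mathbb R^{2p}$, and define
$$\Psi(\beta)=\frac1N\sum_{i'}a_{i'}e^{(\beta-b)^{\mathrm T}Z_{i'}},\qquad a_{i'}=\sum_i\int_0^\tau(h_i-h_{i'})\,\pi_{i'}\,dD_i. \tag{2}$$
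Superscripts "bal" and "sc" denote the first and last $p$ coordinates.

Evaluating (2) requires raw data. The source therefore divides the fold into $L$ blocks $I_1,\dots,I_L$, with sizes differing by at most one. It draws independent, undisclosed $\omega_i$, uniform on the complex unit circle, and computes
$$X_g=2\sum_{i\in I_g}\omega_iZ_i,\qquad V_g=\sum_{i\in I_g}\frac{a_i}{2\omega_i-1}.$$
It sends $b$, $\hat\phi$ and, for each non-pilot fold, $\Psi(b)$ and $(X_g,V_g)_{g\le L}$. For any $\beta\in\mathbb C^p$, the center can then evaluate
$$\widetilde\Psi(\beta)=\Psi(b)+\frac1N\sum_{g=1}^L\{e^{(\beta-b)^{\mathrm T}X_g}-1\}V_g. \tag{3}$$

**Remark 2.1** We have $(2\omega-1)^{-1}=\sum_{d\ge1}(2\omega)^{-d}$. Hence, for $z\in\mathbb C$,
$$\mathbb E\,e^{2\omega z}=1,\qquad \mathbb E\frac1{2\omega-1}=0,\qquad \mathbb E\frac{e^{2\omega z}}{2\omega-1}=e^z-1.$$
By independence of the phases,
$$\mathbb E\{\widetilde\Psi(\beta)\mid\text{data}\}=\Psi(\beta)\quad\text{for every }\beta. \tag{4}$$
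Thus (3) has no Taylor bias. Related complex randomizations appear in Stefanski (1989) and in the data-stream sketches of Ganguly (2004). The pairwise form of (2) follows the idea of Mantel and Haenszel (1959). Program (1) adapts that of Javanmard and Montanari (2014) to each risk set, which keeps the weights predictable.

**Remark 2.2** We take $L=o(m/\ell)$. Each block then aggregates a diverging number of subjects, and a message has $O(\ell Lp)=o(mp)$ entries. The theorems below allow $L$ to be chosen so that this is $O(s^3\ell^8p)$, compared with order $p^2$ for a Hessian.

### 2.2 Computational algorithm

Solving a nonlinear equation at each source reintroduces bias, even if the equation is unbiased. To remove it, define complex numbers $c_1,\dots,c_R$ by
$$\prod_{r=1}^R(1+c_rz)=\sum_{d=0}^R\frac{z^d}{d!}. \tag{5}$$
Given maps $F_1,\dots,F_R$ and a set $A$, put $G_i=\sum_rc_{r+i}F_r$, with indices modulo $R$. Let $\theta_i$ be the limit of the iteration $\theta\leftarrow G_i(\theta)_A$ started at $b_A$, and set
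$$\mathcal T_A(F_1,\dots,F_R)=\operatorname{Re}\frac1R\sum_{i=1}^RG_i(\theta_i). \tag{6}$$
If a required limit or inverse does not exist, the algorithm returns zero.

For selection, use the maps $F_r(\beta)=\beta+\widetilde\Psi_r^{\rm bal}(\beta)/\hat\phi$, where $r$ indexes the folds of a half. Let $y_j(A)\in\mathbb R^K$ collect the $j$th coordinate of (6) over the first halves of all sources. Define $y_j'(A)$ likewise from the second halves. With $P_c=I-\mathbf 1\mathbf 1^{\mathrm T}/K$, let
$$\bar y_j(A)=\mathbf 1^{\mathrm T}y_j(A)/K,\qquad Q_j(A)=\langle y_j(A),y'_j(A)\rangle,\qquad Q_j^c(A)=\langle P_cy_j(A),P_cy'_j(A)\rangle .$$

**Step 1:** Let $A$ consist of those $j$ for which $|F_1(b)_j|>\kappa_3\nu$ in the first half of some source.

**Step 2:** While $\max_{j\notin A}Q_j(A)>\lambda_2^2$, add a maximizer to $A$.

**Step 3:** While $\max_{j\notin A}|\bar y_j(A)|>\lambda_1$, add a maximizer to $A$. Call the final set $\hat S$.

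**Step 4:** Set $\hat S_\mu=\{j\in\hat S:|\bar y_j(\hat S)|>\lambda_1\}$ and $\hat S_\alpha=\{j\in\hat S:Q_j^c(\hat S)>\lambda_2^2\}$.

**Step 5:** From the information fold of source $k$, take the $\hat S\times\hat S$ block of the Jacobian of $-\widetilde\Psi^{\rm sc}$ at $b_{\hat S}$. Let $\hat H_k$ be its real symmetric part, acting on vectors supported on $\hat S$. Apply $\mathcal T_{\hat S}$ to the maps
$$F_r^{\rm eff}(\beta)=\beta_{\hat S}+\hat H_k^{-1}\widetilde\Psi_r^{\rm sc}(\beta)_{\hat S},$$
and average over the two halves to obtain $\tilde\beta^{(k)}$. The estimator $\hat\beta$ minimizes
$$\sum_kn_k(\beta^{(k)}-\tilde\beta^{(k)})^{\mathrm T}\hat H_k(\beta^{(k)}-\tilde\beta^{(k)}) \tag{7}$$
subject to $\mu_j=0$ for $j\notin\hat S_\mu$ and $\alpha_j=0$ for $j\notin\hat S_\alpha$.

**Remark 2.3** Formula (6) is an extrapolation in the spirit of the generalized jackknife (Schucany et al. 1971). See Chang and Kuchibhotla (2026) for recent work on debiasing smooth functionals. Weights of this kind also occur as complex time steps in numerical integration (Orendt et al. 2009). We use them only as a tool and prove the properties needed. The iterations converge geometrically on the event used in the proofs.

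### 2.3 Theoretical properties

Assumptions (A1)–(A3) are listed in the Appendix. They require bounded sub-Gaussian covariates, bounded linear predictors and cumulative hazards, a nondegenerate risk set at $\tau$, comparable source sizes, and $p\to\infty$. Define
$$r_\mu=\sqrt{\frac{\log p}{n}},\qquad r_\alpha=\Big(\frac{\sqrt{K\log p}+\log p}{m}\Big)^{1/2}.$$
Let $\mu_*=\min_{j\in S_\mu}|\mu_{0j}|$ and $\alpha_*=\min_{j\in S_\alpha}\|\alpha_{0j}\|_2$, with $\min\emptyset=\infty$. Let $\mathcal V$ be the space of coefficient arrays with $\mu_j=0$ off $S_\mu$ and $\alpha_j=0$ off $S_\alpha$. Its dimension is $|S_\mu|+(K-1)|S_\alpha|$.

**Theorem 2.1** (Selection and estimation consistency) *Assume (A1)–(A3) and*
$$s^2\min(s,K)\,\ell^6=o(L),\qquad L=o(m/\ell). \tag{8}$$
*Choose the constants $\kappa_1,\dots,\kappa_4$ sufficiently large, in this order, and set $\lambda_1=\kappa_4r_\mu$ and $\lambda_2=\kappa_4r_\alpha$. Suppose that $\mu_*\ge2\lambda_1$ and $\alpha_*\ge2\lambda_2$. Then:*

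(i) $\mathbb P(\hat S_\mu=S_\mu,\ \hat S_\alpha=S_\alpha)=1-O(1/p)$.

(ii) *If also $s^3\ell^6=o(L)$, then*
$$\|\hat\mu-\mu_0\|_2^2=O_p\Big(\frac{|S_\mu|}n\Big),\qquad \frac1K\sum_k\|\hat\beta^{(k)}-\beta_0^{(k)}\|_2^2=O_p\Big(\frac{\dim\mathcal V}n\Big).$$

An $L$ satisfying (8) exists whenever $s^2\min(s,K)\ell^7=o(m)$. For fixed $K$, part (ii) is the rate in Theorem 2.1 of Ye et al. (2024), now obtained for signals of order $\sqrt{\log p/n}$. When $K\gg\log p$, part (i) covers deviations of size $(\log p/K)^{1/4}m^{-1/2}$ per source, which is below a single source's standard error.

We next turn to the limiting distribution. At a given source, let $\Lambda_0$ be the cumulative baseline hazard, and put
$$M_i(t)=D_i(t)-\int_0^tY_ie^{\beta_0^{\mathrm T}Z_i}d\Lambda_0,\qquad \bar z(t)=\frac{\mathbb E\,Y(t)e^{\beta_0^{\mathrm T}Z}Z}{\mathbb E\,Y(t)e^{\beta_0^{\mathrm T}Z}}.$$
The efficient score of subject $i$ at source $k$ is $\zeta_{ki}=\int_0^\tau(Z_i-\bar z)\,dM_i$. Let $H_k$ be its covariance, and equip $\mathcal V$ with the information inner product $\langle v,w\rangle_{\mathcal I}=\sum_kn_kv_k^{\mathrm T}H_kw_k$.

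**Theorem 2.2** (Asymptotic normality) *Assume the conditions of Theorem 2.1(ii). Let $q=\langle v,\cdot\rangle_{\mathcal I}$ be any deterministic sequence of nonzero linear functionals on $\mathcal V$, and let $\sigma_q^2=\langle v,v\rangle_{\mathcal I}$. Then*
$$q(\hat\beta-\beta_0)=\sum_{k=1}^K\sum_{i=1}^{n_k}v_k^{\mathrm T}\zeta_{ki}+o_p(\sigma_q),\qquad \frac{q(\hat\beta-\beta_0)}{\sigma_q}\to_dN(0,1).$$

Here $\sigma_q^2$ is the inverse-information variance for the pooled raw data with the structure known. Ye et al. (2024) phrase their result as equality with the pooled oracle estimator. We do not claim literal equality. We prove exact structure recovery and the efficient first-order expansion.

The last result shows that raw data would not lower either signal order.

**Theorem 2.3** (Optimality) *Let $n_k=m$, $K\ge2$, $p\to\infty$ and $\log p=o(m)$. Consider models satisfying (A1)–(A2), with a sufficiently large constant $C_0$, and having $|S|\le1$. There is $c>0$ such that every estimator of $(S_\mu,S_\alpha)$ based on all raw data has maximal error probability at least $1/2-o(1)$ over each of the following classes:*

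(i) *$S_\alpha=\emptyset$ and $\mu_*\ge cr_\mu$;*

(ii) *$S_\mu=\emptyset$ and $\alpha_*\ge cr_\alpha$.*

These orders are familiar in Gaussian sequence models (Ingster and Suslina 2003; Butucea et al. 2023), and the lower bound uses the standard second-moment method. The contribution is their attainment from one round of summaries of censored regression data. All proofs are in the Appendix.

## 3 Discussion

Under the stated conditions, restricting an integrative Cox analysis to one round of aggregated statistics costs nothing in the order of detectable signals or in first-order efficiency. This remains true with far more sources than subjects per source.

Several limitations remain. The power of $\ell$ has not been optimized, and for small $K$ our sample size condition has more logarithmic factors than existing ones. The tuning constants depend on the bounds in the assumptions, and we have not studied finite-sample performance. Privacy has the same meaning as in Ye et al. (2024): only aggregates are released, with no claim of differential privacy. Finally, their regularity conditions appear in a supplement that we have not consulted, so our comparison concerns the conditions displayed in their theorems.

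## Appendix

### A.1 Assumptions and preliminaries

The following hold at every source, for one constant $C_0$.

**(A1)** Almost surely, $\|Z\|_\infty\le C_0$ and $|\beta_0^{\mathrm T}Z|\le C_0$. For every unit vector $u$, $\mathbb E\exp\{(u^{\mathrm T}Z)^2/C_0^2\}\le2$.

**(A2)** $C_0^{-1}\le\Lambda_0(\tau)\le C_0$, $\mathbb P\{Y(\tau)=1\}\ge C_0^{-1}$, and $\operatorname{Cov}\{Z\mid Y(\tau)=1\}\succeq C_0^{-1}I$.

**(A3)** $m\le n_k\le C_0m$ and $p\to\infty$.

Constants $c,C$ and those implicit in $\lesssim$ depend only on $C_0,\kappa_1,\kappa_2,\kappa_3$, and $m$ is large. *Overwhelming probability* means at least $1-(pn)^{-20}$. Put $\eta=s\ell^2/\sqrt L$ and $\varepsilon=(pn)^{-2}$. Under (8),
$$\nu\asymp\sqrt{\ell/N},\qquad s\sqrt\ell\,\nu\lesssim\eta,\qquad \eta\ell\sqrt{\min(s,K)}\to0. \tag{9}$$

We use the following inequality (van de Geer 1995, Lemma 2.1). If a martingale $W$ starts at zero, has jumps bounded by $J$, and has predictable variation at most $V$, then
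$$\mathbb P(|W_\tau|\ge x)\le2\exp[-x^2/\{2(V+Jx)\}]. \tag{10}$$

The information matrix is $H=\int\mathbb E[Ye^{\beta_0^{\mathrm T}Z}(Z-\bar z)^{\otimes2}]\,d\Lambda_0$. Since $Y(t)\ge Y(\tau)$, (A1)–(A2) give $cI\preceq H\preceq CI$ and $\phi:=\mathbb P(\Delta=1)\ge c$. Let $\Sigma(\beta,t)$ be the covariance of the $Z_i$ under the weights $\pi_i(\beta,t)$, and let $\bar D=\sum_iD_i$.

**Lemma A.1** *In any fold, with overwhelming probability:*

(a) *At least $N/(2C_0)$ subjects are at risk at $\tau$, and $|\bar D(\tau)/N-\phi|\lesssim\nu$. Also, $N^{-1}\sum_i|v^{\mathrm T}Z_i|^2\lesssim\|v\|_2^2+\nu\|v\|_1^2$ for all $v\in\mathbb C^p$.*

(b) *$\sup_t\|\bar Z(\beta_0,t)-\bar z(t)\|_\infty\lesssim\nu$, and $N^{-1}\int\Sigma(\beta_0,t)\,d\bar D-H$ has entries $O(\nu)$.*

(c) *The Lasso estimate satisfies $\|b-\beta_0\|_2\lesssim\sqrt s\,\nu$ and $\|b-\beta_0\|_1\lesssim s\nu$.*

*Proof.* Part (a) follows from Hoeffding's inequality, applied entrywise to the Gram matrix for the last claim.

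For bounded $f\ge0$, the process $N^{-1}\sum_iY_i(t)f(Z_i)$ is monotone in $t$. Hoeffding's inequality on $O(N)$ brackets shows that it is uniformly within $C\nu$ of its mean. Apply this to the positive and negative parts of $e^{\beta_0^{\mathrm T}Z}$ times $1$, $Z_j$ and $Z_jZ_{j'}$. Then $\bar Z(\beta_0,t)$ and $\Sigma(\beta_0,t)$ are uniformly within $C\nu$, entrywise, of their population versions. With the population version substituted for $\Sigma$, the integral in (b) is an average of independent matrices with bounded entries and mean $H$. This proves (b).

For (c) we use the localization argument of Huang et al. (2013). Let $\mathcal L$ be the normalized negative log partial likelihood. By (10), $\|\nabla\mathcal L(\beta_0)\|_\infty\le\kappa_1\nu/2$. Put $u=(b-\beta_0)/\max(1,\|b-\beta_0\|_1)$. Convexity gives
$$0\le\mathcal L(\beta_0+u)-\mathcal L(\beta_0)-u^{\mathrm T}\nabla\mathcal L(\beta_0)\le\tfrac12\kappa_1\nu(3\|u_S\|_1-\|u_{S^c}\|_1).$$
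Hence $\|u\|_1\le4\sqrt s\|u\|_2$. Along the segment, the risk-set weights change by bounded factors. By (b), the middle expression is therefore at least $c\|u\|_2^2-C\nu\|u\|_1^2\gtrsim\|u\|_2^2$. It follows that $\|u\|_2\lesssim\sqrt s\nu$ and $\|u\|_1\lesssim s\nu\to0$, so $u=b-\beta_0$. ∎

From now on, we condition on pilot folds satisfying Lemma A.1.

### A.2 The transmitted estimating function

Fix a constant $C_*$ and let
$$\mathcal B=\{\beta\in\mathbb C^p:\ \|\beta-\beta_0\|_1\le C_*s\nu,\ \|\beta-\beta_0\|_2\le C_*\sqrt s\,\nu\}.$$
Let $\mathbf H$ be the $2p\times p$ matrix that stacks $\phi I$ and $H$.

**Lemma A.2** *Each non-pilot fold has an event $\mathcal G$ of overwhelming probability, determined by its data and phases, on which $\|\Psi(\beta_0)\|_\infty\le C\nu$ and*
$$\sup_{\beta\in\mathcal B}\|\widetilde\Psi(\beta)-\Psi(\beta_0)+\mathbf H(\beta-\beta_0)\|_\infty\lesssim\eta\nu. \tag{11}$$
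*Given $\mathcal G$, each coordinate of $\Psi(\beta_0)$ has sub-Gaussian norm $O(N^{-1/2})$, and each coordinate of $\Psi(\beta_0)$ and $\widetilde\Psi(\beta_0)$ has mean $O(\varepsilon)$. Only the constant in (11) depends on $C_*$.*

*Proof.* Write $\delta=\beta-b$, $\delta_0=\beta_0-b$ and $v=\beta-\beta_0$.

*Step 1: the martingale.* We have $N\Psi(\beta_0)=\sum_i\int f_i\,dD_i$, with predictable integrands
$$f_i=\sum_{i'}(h_i-h_{i'})\pi_{i'}e^{\delta_0^{\mathrm T}Z_{i'}}.$$
The compensator of $dD_i$ is $S_0\pi_ie^{\delta_0^{\mathrm T}Z_i}d\Lambda_0$, where $S_0=\sum_iY_ie^{b^{\mathrm T}Z_i}\lesssim N$. By antisymmetry, $\sum_i\pi_ie^{\delta_0^{\mathrm T}Z_i}f_i=0$. Thus
$$\Psi(\beta_0)=N^{-1}\sum_i\int f_i\,dM_i, \tag{12}$$
which has mean zero. By (1), each coordinate has jumps $O(\sqrt\ell/N)$ and predictable variation $O(1/N)$. Inequality (10) gives the tail bound $2e^{-cNx^2}$ for $x\le\ell^{-1/2}$. Since $\nu\sqrt\ell\to0$, this yields $\|\Psi(\beta_0)\|_\infty\le C\nu$. It also yields the sub-Gaussian claim once this bound is included in $\mathcal G$.

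*Step 2: feasibility of (1).* On the event of Lemma A.1, $\pi_i\asymp1/N$ on every risk set. Let $E$ be the set at risk at $\tau$, with covariate mean $\bar Z_E$ and empirical covariance $\hat\Gamma$. Put $\gamma_j=\operatorname{Cov}\{Z\mid Y(\tau)=1\}^{-1}\mathbf e_j$, and consider
$$u_{ij}=\frac{I(i\in E)\,\gamma_j^{\mathrm T}(Z_i-\bar Z_E)}{|E|\,\pi_i}.$$
Then $\sum_i\pi_iu_{ij}=0$ and $\sum_i\pi_iu_{ij}Z_i=\hat\Gamma\gamma_j$.

Given $E$, the covariates in $E$ are independent and sub-Gaussian, and $\|\gamma_j\|_2\le C_0$. Bernstein's inequality and a union bound give, with overwhelming probability,
$$\|\hat\Gamma\gamma_j-\mathbf e_j\|_\infty\lesssim\nu,\qquad \gamma_j^{\mathrm T}\hat\Gamma\gamma_j\lesssim1,\qquad \max_{i\in E}|\gamma_j^{\mathrm T}Z_i|\lesssim\sqrt\ell,$$
with constants depending only on $C_0$. So (1) is feasible for all $j$ and $t$ when $\kappa_2$ is large. These weights only certify feasibility. The weights actually used depend on the current risk set, the covariates and $b$, and are predictable.

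*Step 3: linearization.* On these events, $\|a_i\|_\infty\lesssim\sqrt\ell$. The empirical second moments of $|\delta^{\mathrm T}Z_i|$, $|\delta_0^{\mathrm T}Z_i|$ and $|v^{\mathrm T}Z_i|$ are $O(s\nu^2)$, and their maxima are $O(s\nu)$. Expanding (2) gives, in the maximum norm,
$$\Psi(\beta)-\Psi(\beta_0)=\frac1N\sum_i\int h_i\bar Z(b,t)^{\mathrm T}v\,dD_i-\frac1N\int\sum_i\pi_ih_iZ_i^{\mathrm T}v\,d\bar D+O(\sqrt\ell\,s\nu^2).$$

By (10), applied entrywise, the martingale part of the first term is $O(\nu\|v\|_1)$. Since $\sum_i\pi_ih_i=0$, its compensator is
$$\int\frac{S_0}N\sum_i\pi_ih_i(e^{\delta_0^{\mathrm T}Z_i}-1)\,\bar Z(b,t)^{\mathrm T}v\,d\Lambda_0 .$$
By Cauchy–Schwarz, the sum and $\bar Z(b,t)^{\mathrm T}v$ are each $O(\sqrt s\nu)$. The first term is therefore $O(s\nu^2)$.

The "bal" part of the second integral is $\phi v+O(s\nu^2)$, by (1) and Lemma A.1(a). The "sc" part is $N^{-1}\int\Sigma(b,t)v\,d\bar D$. Along the segment from $b$ to $\beta_0$, the derivative of $\{\Sigma(\cdot,t)v\}_j$ is the weighted third central moment of $(Z_{ij},v^{\mathrm T}Z_i,\delta_0^{\mathrm T}Z_i)$. This is $O(s\nu^2)$ by Cauchy–Schwarz. Lemma A.1(b) shows that the "sc" part is $Hv+O(s\nu^2)$. By (9), (11) holds with $\Psi(\beta)$ in place of $\widetilde\Psi(\beta)$.

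*Step 4: the phases.* Condition on the data. Hoeffding's lemma gives, for any data,
$$\mathbb E|e^{\delta^{\mathrm T}X_g}|^2\le\exp(C|I_g|\,\|\delta\|_1^2)\le\exp(Cs^2\ell/L)\lesssim1. \tag{13}$$
Now take data in the events above. Let $\chi_g$ indicate that
$$\|X_g\|_\infty\le B_X:=C\sqrt{N\ell/L},\qquad \|V_g\|_\infty\le B_V:=C\ell\sqrt{N/L}.$$
By Hoeffding's inequality, all $\chi_g$ equal one with overwhelming probability.

Apply Hoeffding's inequality again, across blocks, with a union bound over $d\ge1$ and the $2p^{d+1}$ choices of indices. With overwhelming probability, every sum $\sum_g\chi_gV_{gj}X_{gj_1}\cdots X_{gj_d}$ is within $C\sqrt{Ld\ell}\,B_VB_X^d$ of its mean. Also, $\|\delta\|_1B_X\lesssim s\ell/\sqrt L\to0$. Expanding the exponential shows that, uniformly on $\mathcal B$, the vector $N^{-1}\sum_g\chi_g(e^{\delta^{\mathrm T}X_g}-1)V_g$ differs from its mean by at most
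$$\frac{C\sqrt{L\ell}\,B_V}N\sum_{d\ge1}\frac{\sqrt d\,(\|\delta\|_1B_X)^d}{d!}\lesssim\frac{\|\delta\|_1\ell^2}{\sqrt L}\lesssim\eta\nu .$$
By Cauchy–Schwarz, (13) and $\sum_g\|V_g\|_\infty\lesssim N\sqrt\ell$, deleting the $\chi_g$ changes this mean by $O(\varepsilon)$. Together with (4), this proves (11). Let $\mathcal G$ be the intersection of all the events used.

*Step 5: conditioning.* By (4) and (12), $\widetilde\Psi(\beta_0)$ has mean zero. The bound $\|a_i\|_\infty\lesssim N\sqrt\ell$ always holds. By (13), the coordinates of $\Psi(\beta_0)$ and $\widetilde\Psi(\beta_0)$ therefore have $L^2$ norm $O(n^2)$. Their means given $\mathcal G$ are $O\{n^2\mathbb P(\mathcal G^c)^{1/2}\}=O(\varepsilon)$. ∎

Let $\mathbb P^*$ be the law given the pilot folds, given information folds in which $\mathcal G$ holds, and given that $\mathcal G$ holds in every other fold. The excluded event has probability $O\{(pn)^{-19}\}$. Each event $\mathcal G$ concerns a single fold. Hence, under $\mathbb P^*$, the remaining folds are independent, and identically distributed within a source.

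### A.3 Bias of the source-level estimates

Put $C_1=\kappa_3/2$ and $C_*=32C_1$. Let $\mathcal B_1$ and $\mathcal B_2$ be the sets of complex vectors supported on $S$ within Euclidean distance $16C_1\sqrt s\nu$ and $32C_1\sqrt s\nu$ of $\beta_0$. Then $\mathcal B_2\subset\mathcal B$. Take $\kappa_3$ large enough that $C_1$ exceeds the constants in Lemma A.1(c).

Call $A$ *admissible* if $A\subset S$ and $|\beta_{0j}^{(k)}|\le4C_1\nu$ for all $k$ and all $j\notin A$. For such $A$, we have $b_A\in\mathcal B_1$.

**Lemma A.3** *Let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $s^{-1/2}\|\cdot\|_2$. Let $(F_r,\xi_r)_{r\le R}$ be independent and identically distributed. Suppose that $\xi_r$ is real, that $F_r$ is entire with nonrandom bounds on compact sets, and that*
$$\|\xi_r\|\le C_1\nu,\qquad \sup_{\mathcal B_2}\|F_r-\beta_0-\xi_r\|\lesssim\eta\nu,\qquad \|\mathbb EF_r(\beta_0)-\beta_0\|\lesssim\varepsilon .$$
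*Then, for every admissible $A$, (6) is well defined and*
$$\Big\|\mathcal T_A-\beta_0-\frac1R\sum_r\xi_r\Big\|\lesssim\eta\nu,\qquad \|\mathbb E\mathcal T_A-\beta_0\|\lesssim\frac{\eta}{\sqrt s}\|(\beta_0)_{A^c}\|_2+\varepsilon. \tag{14}$$

*Proof.* Taking logarithms in (5) gives
$$\sum_rc_r=1,\qquad \sum_rc_r^d=0\quad(2\le d\le R). \tag{15}$$
For $|z|\le R/4$, the omitted tail of the exponential series has modulus at most $(e/4)^R<e^{-R/4}\le|e^z|$. So the polynomial in (5) has no zero in this disc, and $|c_r|\le4/R$.

Let $\psi=\mathbb EF_r$, $\mathcal E=\sum_rc_r(F_r-\psi)$ and $G^z=\psi+z\mathcal E$ for $|z|\le2$. The map $G^z$ is a combination of $\psi,F_1,\dots,F_R$ whose coefficients sum to one and have total modulus at most 11. On $\mathcal B_2$, it is therefore within $C\eta\nu$ of a constant, and within $12C_1\nu$ of $\beta_0$. Cauchy's estimate gives
$$\|G^z(\theta)-G^z(\theta')\|\lesssim\eta s^{-1/2}\|\theta-\theta'\|_2,\qquad\theta,\theta'\in\mathcal B_1. \tag{16}$$
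By admissibility, $\theta\mapsto G^z(\theta)_A$ maps $\mathcal B_1$ into itself. By (16), it is a contraction with factor $O(\eta)$. Let $\theta(z)$ be its fixed point, and put $\Phi(z)=G^z(\theta(z))$.

At $z=1$, we have $\|\Phi(1)-\beta_0-\sum_rc_r\xi_r\|\lesssim\eta\nu$. Averaging over cyclic shifts and taking real parts proves the first bound in (14).

As a uniform limit of holomorphic iterates, $\Phi$ is holomorphic for $|z|<2$. Its Taylor coefficients satisfy $\|\Phi_d\|\le12C_1\nu2^{-d}$ for $d\ge1$. Differentiate the fixed-point equation repeatedly at $z=0$. This expresses $\Phi_d$ as a polynomial, with nonrandom coefficients, in the value and finitely many derivatives of $\mathcal E$ at the nonrandom point $\theta(0)$. The polynomial is homogeneous of degree $d$, because $G^z$ depends on $(z,\mathcal E)$ only through $z\mathcal E$.

A joint cumulant of order $i$ of these values and derivatives equals $\sum_rc_r^i$ times the corresponding cumulant for $F_1-\psi$. It vanishes for $i=1$ by centering, and for $2\le i\le R$ by (15). The moment–cumulant formula gives $\mathbb E\Phi_d=0$ for $1\le d\le R$. Consequently,
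$$\|\mathbb E\Phi(1)-\Phi(0)\|\lesssim2^{-R}\le\varepsilon .$$

Finally, let $x=\|\Phi(0)-\beta_0\|$. Then $\|\theta(0)-\beta_0\|_2\le\sqrt s\,x+\|(\beta_0)_{A^c}\|_2$. By (16),
$$x\lesssim\eta x+\eta s^{-1/2}\|(\beta_0)_{A^c}\|_2+\varepsilon.$$
Since $\eta\to0$ and all cyclic shifts have the same law, the second bound follows. ∎

Under $\mathbb P^*$, Lemma A.2 and $|\hat\phi-\phi|\lesssim\nu$ verify these hypotheses for the selection maps. Here the norm is $\|\cdot\|_\infty$ and $\xi_r=\Psi_r^{\rm bal}(\beta_0)/\hat\phi$.

For Step 5 computed with the true $S$, (11) and Cauchy's estimate give
$$\|\hat H_k-(H_k)_{SS}\|_{\rm op}\lesssim\eta. \tag{17}$$
The hypotheses then hold for $F_r^{\rm eff}$, with norm $s^{-1/2}\|\cdot\|_2$ and $\xi_r=\hat H_k^{-1}\Psi_r^{\rm sc}(\beta_0)_S$. In both cases the bound on $\|\xi_r\|/\nu$ does not depend on $C_*$, so $\kappa_3$ can be chosen without circularity.

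### A.4 Proof of Theorem 2.1(i)

Work under $\mathbb P^*$. Let $w(A)=\max_{j\notin A}\|\beta_{0j}\|_2$, with an empty maximum equal to zero. We first show that, with probability $1-O(1/p)$,
$$|\bar y_j(A)-\mu_{0j}|\le\{w(A)/\sqrt K+\lambda_1\}/10, \tag{18}$$
$$\big|\langle Py_j(A),Py_j'(A)\rangle-\|P\beta_{0j}\|_2^2\big|\le\{\|P\beta_{0j}\|_2^2+w(A)^2+\lambda_2^2\}/10 \tag{19}$$
for all $j$, all admissible $A$ and $P\in\{I,P_c\}$.

By Lemma A.3,
$$y_j(A)=\beta_{0j}+B+z+\rho,\qquad y'_j(A)=\beta_{0j}+B+z'+\rho'.$$
Here $B$ is the common, nonrandom bias. Summing the squares of (14) over sources gives $\|B\|_2\lesssim\eta w(A)+\varepsilon\sqrt K$. The vector $z$ consists of the centered fold averages of $\xi_{rj}$. It does not depend on $A$, and its coordinates are independent with sub-Gaussian norm $O(m^{-1/2})$. The coordinates of $\rho$ are independent, centered and bounded by $C\eta\ell/\sqrt m$. The pair $(z',\rho')$ is an independent copy of $(z,\rho)$.

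Put $x=\log p$ and $x'=x+\min(s,K)$. Simultaneously in $j$ and $A$, with probability $1-O(1/p)$,
$$\|z\|_2\lesssim\sqrt{(K+x)/m},\qquad\|\rho\|_2\lesssim\eta\ell\sqrt{K/m}. \tag{20}$$
Consider any fixed number of vectors $f$ for each $(j,A)$, each nonrandom or determined by the other half. If $f$ does not depend on $A$, a union bound over $j$ gives
$$|\langle f,z\rangle|\lesssim\|f\|_2\sqrt{x/m}. \tag{21}$$
In general,
$$|\langle f,z\rangle|\lesssim\|f\|_2\sqrt{x'/m},\qquad|\langle f,\rho\rangle|\lesssim\eta\ell\,\|f\|_2\sqrt{x'/m}. \tag{22}$$
For $s\le K$, (22) follows from a further union bound over at most $2^s$ sets. For $K<s$, it follows from (20) and Cauchy–Schwarz. These bounds also hold with probability $1-O(1/p)$, and with the halves exchanged. By (9), $\eta\ell\sqrt{x'}=o(\sqrt x)$.

Taking $f=\mathbf 1/K$ gives $|\bar y_j(A)-\mu_{0j}|\lesssim\eta w(A)/\sqrt K+r_\mu$. This proves (18) for large $\kappa_4$.

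For (19), expand the inner product. By (20) and (21),
$$|\langle P\beta_{0j},z+z'\rangle|\lesssim\|P\beta_{0j}\|_2\,r_\alpha,\qquad|\langle Pz',z\rangle|\lesssim\sqrt{(K+x)x}/m\le r_\alpha^2 .$$
The terms $\langle P\rho',z\rangle$, $\langle P\rho,z'\rangle$ and $\langle P\rho',\rho\rangle$ are $O(\eta\ell\sqrt{Kx'}/m)=o(r_\alpha^2)$, by (20) and (22). Every remaining error term either contains $B$ or pairs $P\beta_{0j}$ with $\rho$ or $\rho'$. By (22) and the bound on $B$, these terms sum to $o\{\|P\beta_{0j}\|_2^2+w(A)^2+r_\alpha^2\}$. This proves (19) for large $\kappa_4$.

We now follow the algorithm on this event.

*Step 1.* Since $b\in\mathcal B$, (11) gives $\|F_1(b)-\beta_0\|_\infty\le2C_1\nu=\kappa_3\nu$. The initial set is therefore admissible. It stays admissible as long as only elements of $S$ are added.

*Step 2.* By (19), every $j\notin S$ has $Q_j\le0.1(w^2+\lambda_2^2)$. If $w>0$, an omitted covariate attaining $w$ has $Q_j\ge0.8w^2-0.1\lambda_2^2$. A null covariate can exceed $\lambda_2^2$ only if $w^2>9\lambda_2^2$, and then it is not a maximizer. So only elements of $S$ are added. At termination, $0.8w^2\le1.1\lambda_2^2$. Every $j\in S_\alpha$ has $\|\beta_{0j}\|_2\ge\|\alpha_{0j}\|_2\ge2\lambda_2$, and has therefore been included.

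*Step 3.* All omitted effects are now homogeneous, so $\bar w:=w/\sqrt K=\max_{j\notin A}|\mu_{0j}|$. By (18), null covariates have $|\bar y_j|\le0.1(\bar w+\lambda_1)$. An omitted covariate attaining $\bar w>0$ has $|\bar y_j|\ge0.9\bar w-0.1\lambda_1$. As before, only elements of $S$ are added. At termination, $0.9\bar w\le1.1\lambda_1$. Since $\mu_*\ge2\lambda_1$, this forces $\hat S=S$.

*Step 4.* We have $w(S)=0$. Inequalities (18) and (19), together with the signal conditions, give $\hat S_\mu=S_\mu$ and $\hat S_\alpha=S_\alpha$. ∎

### A.5 Proofs of Theorems 2.2 and 2.1(ii)

By part (i), it suffices to analyze Step 5 computed with the true sets. Let $\hat v\in\mathcal V$ represent $q$ in the inner product defined by the $\hat H_k$. It is nonrandom under $\mathbb P^*$, and (17) gives $\|\hat v-v\|_{\mathcal I}\lesssim\eta\sigma_q$.

Let $\bar\Psi_k$ be the average of $\Psi^{\rm sc}(\beta_0)_S$ over the $2R$ folds in the two halves of source $k$. Lemmas A.2 and A.3 give
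$$\tilde\beta^{(k)}-\beta_0^{(k)}=\hat H_k^{-1}\bar\Psi_k+\rho_k,\qquad\|\rho_k\|_2\lesssim\sqrt s\,\eta\nu,\qquad\|\mathbb E^*\rho_k\|_2\lesssim\sqrt s\,\varepsilon .$$
The normal equations of (7) yield
$$q(\hat\beta-\beta_0)=\sum_kn_k\hat v_k^{\mathrm T}\bar\Psi_k+\sum_kn_k\hat v_k^{\mathrm T}\hat H_k\rho_k. \tag{23}$$
The $\rho_k$ are independent under $\mathbb P^*$. The last sum therefore has second moment at most
$$C\sigma_q^2(s\eta^2\ell^2+ns\varepsilon^2)=o(\sigma_q^2),$$
because $s\eta^2\ell^2=s^3\ell^6/L\to0$.

For the first sum, condition only on the pilot and information folds. In each remaining fold, (12) becomes
$$N\Psi^{\rm sc}(\beta_0)=\sum_i\int\gamma(t)\{Z_i-\bar Z(\beta_0,t)\}\,dM_i,$$
where $\gamma(t)=\sum_i\pi_ie^{\delta_0^{\mathrm T}Z_i}=1+O(s\nu)$ on nonempty risk sets. For $u$ supported on $S$, the martingale isometry and Lemma A.1(b) give
$$\mathbb E\Big[u^{\mathrm T}\Big\{N\Psi^{\rm sc}(\beta_0)-\sum_i\zeta_{ki}\Big\}\Big]^2\lesssim Ns^2\nu^2\|u\|_2^2=o(N\|u\|_2^2).$$
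Boundedness of the covariates handles the exceptional event of that lemma.

These differences are centered and independent across folds. Moreover, $n_k/(2RN)\to1$ uniformly in $k$, and $\|\hat v-v\|_{\mathcal I}=o(\sigma_q)$. So the first sum in (23) differs by $o(\sigma_q)$ in $L^2$ from $\sum v_k^{\mathrm T}\zeta_{ki}$, taken over the subjects in the halves. The other subjects form a vanishing fraction of each source, and their sum has unconditional variance $o(\sigma_q^2)$. This proves the expansion.

Its summands are independent and centered, with total variance $\sigma_q^2$. Each is bounded by $C\sqrt s\|v_k\|_2\lesssim\sqrt{s/m}\,\sigma_q=o(\sigma_q)$. Lindeberg's theorem completes the proof of Theorem 2.2.

The same calculation gives $\mathbb E[q(\hat\beta-\beta_0)^2I_\Omega]\lesssim\sigma_q^2$ uniformly in $q$, on one event $\Omega$ of probability tending to one. For $w\in\mathcal V$,
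$$\|w\|_{\mathcal I}^2\gtrsim m\sum_k\|w_k\|_2^2\ge mK\mu_j(w)^2.$$
Thus $\sigma_q^2\lesssim1/n$ for $q=\mu_j$. Likewise, $\sigma_q^2\lesssim1/m$ for each coordinate in a Euclidean orthonormal basis of $\mathcal V$. Summing these bounds and applying Markov's inequality proves Theorem 2.1(ii). ∎

### A.6 Proof of Theorem 2.3

Let $Z$ have independent uniform $\pm1$ coordinates, and censor everyone at $\tau=1$. With unit baseline hazard and linear predictor $a$, the pair $(T,\Delta)$ has density $f_a=\exp(a\Delta-e^aT)$.

Let $\mathbb P_0$ make $(T,\Delta)$ independent of $Z$, with density $(f_a+f_{-a})/2$. This is a Cox model with zero coefficients and baseline hazard in $[e^{-a},e^a]$. For $\sigma=\pm1$, the model with unit baseline hazard and coefficient $\sigma a\mathbf e_j$ has likelihood ratio $1+\sigma Z_jU$ per subject, where
$$U=\frac{f_a-f_{-a}}{f_a+f_{-a}},\qquad v:=\mathbb E_0U^2\lesssim a^2 .$$
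Below, $a\to0$, so all these models satisfy (A1)–(A2).

We mix uniformly over $j\le p$. Likelihood ratios with different $j$ have inner product one under $\mathbb P_0$. The $\chi^2$ divergence of the mixture from $\mathbb P_0$ is therefore $(W-1)/p$, where $W$ is the second moment of the likelihood ratio for one $j$.

For (i), take $\sigma=1$ at every source and $a=c'r_\mu$. Then $W=(1+v)^n\le\sqrt p$ for small $c'$.

For (ii), pair the sources and give each pair independent uniform signs $(\sigma,-\sigma)$. An unpaired source keeps its null law. Then $\mu_j=0$ and $\|\alpha_j\|_2^2\ge Ka^2/2$. Also,
$$W\le\{\cosh(2mv)\}^{K/2}\le\exp\{K\min(m^2v^2,mv)\}.$$
Take $Ka^2=c'r_\alpha^2$. Use the first term of the minimum when $K\ge\log p$, and the second otherwise. Again $W\le\sqrt p$ for small $c'$.

In both cases, the total variation distance between the mixture and $\mathbb P_0$ tends to zero. Any estimator of the structure yields a test of $S=\emptyset$. Its maximal error probability is therefore at least $1/2-o(1)$. ∎

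## References

Battey H, Fan J, Liu H, Lu J, Zhu Z (2018) Distributed testing and estimation under sparse high dimensional models. Ann Stat 46:1352–1382

Bayle P, Fan J, Lou Z (2023) Communication-efficient distributed estimation and inference for Cox's model. arXiv:2302.12111

Butucea C, Mammen E, Ndaoud M, Tsybakov A (2023) Variable selection, monotone likelihood ratio and group sparsity. Ann Stat 51:312–333

Cai T, Liu M, Xia Y (2022) Individual data protected integrative regression analysis of high-dimensional heterogeneous data. J Am Stat Assoc 117:2105–2119

Chang W, Kuchibhotla A (2026) Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470

Cheng X, Lu W, Liu M (2015) Identification of homogeneous and heterogeneous variables in pooled cohort studies. Biometrics 71:397–403

Ganguly S (2004) Estimating frequency moments of data streams using random linear combinations. In: Proceedings of APPROX-RANDOM

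Gu J, Chen S (2022) Weighted distributed estimation under heterogeneity. arXiv:2209.06482

Huang J, Sun T, Ying Z, Yu Y, Zhang C (2013) Oracle inequalities for the lasso in the Cox model. Ann Stat 41:1142–1165

Ingster Y, Suslina I (2003) Nonparametric goodness-of-fit testing under Gaussian models. Springer, New York

Javanmard A, Montanari A (2014) Confidence intervals and hypothesis testing for high-dimensional regression. J Mach Learn Res 15:2869–2909

Lee J, Liu Q, Sun Y, Taylor J (2017) Communication-efficient sparse regression. J Mach Learn Res 18:1–30

Maity S, Sun Y, Banerjee M (2019) Communication-efficient integrative regression in high-dimensions. arXiv:1912.11928

Mantel N, Haenszel W (1959) Statistical aspects of the analysis of data from retrospective studies of disease. J Natl Cancer Inst 22:719–748

Orendt T, Richter-Gebert J, Schmid M (2009) Geometry of numerical complex time integration. arXiv preprint

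Schucany W, Gray H, Owen D (1971) On bias reduction in estimation. J Am Stat Assoc 66:524–533

Stefanski L (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun Stat Theory Methods 18:4335–4358

van de Geer S (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann Stat 23:1779–1801

Wolfson M, Wallace S, Masca N, Rowe G et al (2010) DataSHIELD: resolving a conflict in contemporary bioscience. Int J Epidemiol 39:1372–1382

Ye X, He B, Liu Y, Ma S (2024) Privacy-preserving and homogeneity-pursuit integrative analysis for high-dimensional censored data. Stat Pap 65:2165–2190
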